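# A Short Proof of the Neighbor Function Theorem, with Applications to Establishment Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian Establishment Differential Privacy, introduced by Webb et al., protects each confidential value of a business within an uncertainty interval determined by a *neighbor function*. The framework rests on one theorem: aggregation never increases the distance between two values, and uncertainty intervals grow in absolute length but shrink in relative length as the value grows. The original proof estimates the endpoints of the intervals, using two auxiliary functions and nine cases. We prove the full theorem without those functions or cases. An uncertainty interval is a metric ball, and neither shifting to the right nor scaling toward zero increases distances. Each of two intervals therefore contains a shifted or scaled copy of the other, and it only remains to compare lengths. The same viewpoint gives short proofs of the rules for combining neighbor functions and of the privacy of the framework's two query-answering mechanisms.

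## 1 Introduction

Business establishments range from shops with three employees to sites with tens of thousands. No single error tolerance suits them all. An uncertainty of ten percent hides nothing about the shop, while an uncertainty of a few employees hides almost nothing about the large site.

Webb et al. [8] address this problem with Gaussian Establishment Differential Privacy (gedp). A data curator picks a neighbor function $\psi$, and two values must be hard to tell apart whenever their images under $\psi$ are close. The central result of that paper, Theorem 5.4, shows that this gives small establishments more relative protection and large establishments more absolute protection. It also supplies the sensitivity bound for answering sum queries. We call it the *neighbor function theorem*.

Most of the work in its original proof comes from the formula for an uncertainty interval, which involves $\psi^{-1}$ and is truncated at zero. Our proof compares the intervals as sets and never estimates their endpoints. This paper contributes the following.

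- We give a short, self-contained proof of the neighbor function theorem under its original hypotheses. The proof uses one convexity inequality and no derivatives. It also checks that the right endpoint of the interval always exists, which [8] leaves implicit.
- We use the same viewpoint to remove the endpoint analysis from the two theorems of [8] on combining neighbor functions.
- We derive the privacy of both the $\psi$-mechanism and the pnc-mechanism from a single shift inequality, and point out a normalization that the latter needs.

Section 2 gives the definitions and Section 3 reviews earlier work. Section 4 presents the theorem and the combination rules, Section 5 treats the mechanisms, and Section 6 concludes. All proofs are in the appendices. **Appendix A.1 is the entire proof of the main theorem.**

## 2 Notation and Background

Table 1 lists the main symbols. A dataset has one record per establishment, consisting of public attributes and nonnegative confidential attributes $C_1,\dots,C_k$. The definitions in this section are due to Webb et al. [8].

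**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\psi$ | Neighbor function |
| $g$ | The function $g(v)=\psi(e^v)$ |
| $d_\psi$, or $d$ | The metric $d_\psi(a,b)=\lvert\psi(a)-\psi(b)\rvert$ |
| $\mathcal I_{\psi,t}(x)$ | Uncertainty interval around $x$ with parameter $t$ |
| $\gamma_i$ | Distance parameter for attribute $C_i$ |
| $\mu$ | Privacy parameter |
| $\Phi$ | Standard normal CDF |

**Definition 2.1** (Neighbor function). A *neighbor function* is a strictly increasing, continuous, concave function $\psi:[0,\infty)\to\mathbb R$ for which $g(v)=\psi(e^v)$ is convex on $\mathbb R$.

**Definition 2.2** (Uncertainty interval). For $x,t\ge0$, let
$$\mathcal I_{\psi,t}(x)=\Big[\psi^{-1}\big(\max(\psi(0),\,\psi(x)-t)\big),\ \ \psi^{-1}\big(\psi(x)+t\big)\Big].$$
We write $|\mathcal I_{\psi,t}(x)|$ for its length.

**Definition 2.3** ($\mu$-gedp). Fix $\psi$ and $\gamma_1,\dots,\gamma_k\ge0$. Two datasets are *$\psi$-neighbors* if they differ by replacing one record, where the public attributes stay the same and each $C_i$ moves by at most $\gamma_i$ in the metric $d_\psi$. A mechanism $\mathcal M$ satisfies *$\mu$-gedp* if, for all $\psi$-neighbors $\mathcal D_1,\mathcal D_2$ and all events $S$,
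$$\Phi^{-1}\big(P(\mathcal M(\mathcal D_2)\in S)\big)\le\Phi^{-1}\big(P(\mathcal M(\mathcal D_1)\in S)\big)+\mu .$$

Section 5, and no other section, uses the standard guarantee for Gaussian noise followed by postprocessing.

**Lemma 2.4** (Gaussian noise [2, Sections 2.2–2.3]). *Let $\mu>0$ and $|m_1-m_2|\le\Delta$, and let $Y_j\sim N(m_j,\Delta^2/\mu^2)$ for $j=1,2$. For every randomized map $\mathcal A$ and event $S$,*
$$\Phi^{-1}\big(P(\mathcal A(Y_2)\in S)\big)\le\Phi^{-1}\big(P(\mathcal A(Y_1)\in S)\big)+\mu .$$

## 3 Related Work

The gedp framework combines Metric DP [1] with the accounting of Gaussian DP [2]. Other formal approaches to business data include those of Haney et al. [5], Seeman et al. [7] and Finley et al. [3].

The convexity inequality that we use, namely that increments of a convex function increase, is classical. Functions with this property are called Wright-convex, after [9]. Finley et al. [3, Theorem 4.4 and Appendix E] use it to bound the sensitivity of a concave transformation of a query, and Fitzsimons [4] uses the special case of a shifted logarithm. Item 2 of Theorem 4.1 below is this same inequality, and we claim no novelty for it or for Item 1.

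The closest work is the original proof of Webb et al. [8], which is the only earlier proof of the full theorem that we know of. (Numbering and comparisons refer to their arXiv version.) It proves Item 2 from secant slopes, in three cases according to how two intervals overlap. For Item 3 it shows that $\psi^{-1}$ is convex and treats three cases according to which intervals are truncated at zero. For Item 4 it passes to the concave function $\log\psi^{-1}$, bounds the two endpoints separately, and treats the three truncation cases again. Our contribution is to replace these arguments for Items 3 and 4 with the familiar fact that a nonexpansive map sends balls into balls.

## 4 Confidentiality for Establishments

### 4.1 The Neighbor Function

The main theorem describes how protection changes with the size of an establishment.

**Theorem 4.1** (Webb et al. [8, Theorem 5.4]). *Let $\psi$ be a neighbor function, let $0\le x<y$, and let $t\ge0$. Then:*

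1. *$\psi$ has an increasing inverse, defined on all of $[\psi(0),\infty)$.*
2. $|\psi(y+t)-\psi(x+t)|\le|\psi(y)-\psi(x)|$.
3. $|\mathcal I_{\psi,t}(x)|\le|\mathcal I_{\psi,t}(y)|$.
4. $\frac xy\,|\mathcal I_{\psi,t}(y)|\le|\mathcal I_{\psi,t}(x)|$.

Dividing Item 4 by $x$ gives the form in [8], namely $|\mathcal I_{\psi,t}(y)|/y\le|\mathcal I_{\psi,t}(x)|/x$. We clear the denominator so that the statement also makes sense at $x=0$.

The two curvature conditions in Definition 2.1 play parallel roles. Concavity of $\psi$ controls shifts, and convexity of $g$ controls scalings, which are shifts on a logarithmic axis.

**Lemma 4.2** (Shifting and scaling). *Let $\psi$ be a neighbor function. For all $a,b,s\ge0$ and $0\le\lambda\le1$,*
$$d(a+s,\,b+s)\le d(a,b), \tag{1}$$
$$d(\lambda a,\,\lambda b)\le d(a,b). \tag{2}$$

The interval $\mathcal I_{\psi,t}(x)$ is the closed $d$-ball of radius $t$ around $x$ in $[0,\infty)$, whether or not it is truncated. Hence the lemma gives
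$$\mathcal I_{\psi,t}(x)+(y-x)\subseteq\mathcal I_{\psi,t}(y)
\qquad\text{and}\qquad
\tfrac xy\,\mathcal I_{\psi,t}(y)\subseteq\mathcal I_{\psi,t}(x).$$
Items 3 and 4 follow by taking lengths.

**Example 4.3.** Let $\psi(x)=\sqrt x$ and $t=2$. The interval around $1$ is $[0,9]$, which is truncated. The interval around $9$ is $[1,25]$, which is not. Shifting the first by $8$ gives $[8,17]\subseteq[1,25]$. Scaling the second by $1/9$ gives $[1/9,\,25/9]\subseteq[0,9]$.

**Remark 4.4.** Webb et al. also use $\psi=\log$, which is not finite at $0$. If $\psi$ meets the conditions of Definition 2.1 on $(0,\infty)$ and tends to $-\infty$ at $0$, set $\psi(0)=-\infty$. Our proof then applies with all attribute values and $\lambda$ taken positive, and with $\psi^{-1}$ defined on $\mathbb R$.

### 4.2 Combining Neighbor Functions

A curator may want one neighbor function that offers the protections of two others. An analyst studying releases from two publishers needs the opposite, namely protections that both releases offer. Webb et al. give a construction for each purpose, and we state them together.

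**Theorem 4.5** (Webb et al. [8, Theorems 5.10 and 5.11]). *Let $\psi_A,\psi_B$ be neighbor functions and let $\gamma_A,\gamma_B>0$. Both functions are continuously differentiable on $(0,\infty)$. Put $p_K=\psi_K'/\gamma_K$ for $K\in\{A,B\}$, and define*
$$\psi_{\min}(x)=\int_0^x\min(p_A,p_B),\qquad \psi_{\max}(x)=\int_0^x\max(p_A,p_B).$$
*Then $\psi_{\min}$ and $\psi_{\max}$ are neighbor functions, and for all $x\ge0$ and $K\in\{A,B\}$,*
$$\mathcal I_{\psi_{\max},1}(x)\subseteq\mathcal I_{\psi_K,\gamma_K}(x)\subseteq\mathcal I_{\psi_{\min},1}(x).$$

The original statements assert continuous differentiability only almost everywhere. We check that the new functions are neighbor functions in the same way as [8], through the monotonicity of $\psi'(x)$ and $x\psi'(x)$. The saving is in the containments, which hold because a larger metric has smaller balls.

## 5 Mechanisms for gedp

A group-by sum query partitions the establishments by their public attributes and sums one confidential attribute within each group. Let $x_j$ be the value of that attribute for establishment $j$, let $\gamma$ be its distance parameter, and let $\mu>0$. In both mechanisms below, the noise is independent across groups.

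**Definition 5.1** ($\psi$-mechanism [8]). For each group $G$, release $\psi\big(\sum_{j\in G}x_j\big)+N(0,\gamma^2/\mu^2)$.

**Definition 5.2** (Probably-no-clipping, or pnc, mechanism [8]). For each group $G$, take a public bound $u_G\ge0$ and set
$$\Delta_G=u_G-\psi^{-1}\big(\max(\psi(0),\,\psi(u_G)-\gamma)\big).$$
Release $\sum_{j\in G}\min(x_j,u_G)+N(0,\Delta_G^2/\mu^2)$ together with the variance $\Delta_G^2/\mu^2$.

In [8] the bounds $u_G$ are computed from an earlier private release, whose cost is accounted for separately. The next theorem holds for any fixed bounds.

**Theorem 5.3** (Webb et al. [8, Theorems 6.5 and 6.10]). *For every neighbor function $\psi$, the $\psi$-mechanism and the pnc-mechanism each satisfy $\mu$-gedp.*

**Remark 5.4.** The formula for $\Delta_G$ in [8] has $0$ where ours has $\psi(0)$. The two agree when $\psi(0)=0$, as is the case for the square root used in their experiments. In general the change is needed. For $\psi(x)=\sqrt x-1$ and $\gamma=u_G=1$, the formula with $0$ gives $\Delta_G=0$. A one-establishment group would then reveal whether its value is $0$ or $1$, although $d(0,1)=\gamma$.

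## 6 Conclusions and Future Work

The neighbor function theorem reduces to the fact that shifting right and scaling toward zero do not increase distances. The first of these operations also accounts for the privacy of both mechanisms. Since the argument compares balls without describing their boundaries, it may be useful for metrics that couple several confidential attributes, where volume would take the place of length.

## References

[1] K. Chatzikokolakis, M. E. Andrés, N. E. Bordenabe, and C. Palamidessi. Broadening the scope of differential privacy using metrics. *Privacy Enhancing Technologies Symposium*, 2013.

[2] J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society, Series B* 84(1):3–37, 2022. Section numbers refer to arXiv:1905.02383.

[3] B. Finley, A. M. Caruso, J. C. Doty, A. Machanavajjhala, M. R. Meyer, D. Pujol, W. Sexton, and Z. Terner. Slowly scaling per-record differential privacy. arXiv:2409.18118.

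[4] J. Fitzsimons. Better privacy guarantees for larger groups. arXiv:2607.14406.

[5] S. Haney, A. Machanavajjhala, J. M. Abowd, M. Graham, M. Kutzbach, and L. Vilhuber. Utility cost of formal privacy for releasing national employer-employee statistics. *SIGMOD*, 2017.

[6] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[7] J. Seeman, W. Sexton, D. Pujol, and A. Machanavajjhala. Privately answering queries on skewed data via per record differential privacy. arXiv:2310.12827.

[8] K. Webb, P. Protivash, J. Durrell, A. Slavković, D. Kifer, and D. Toth. Statistics-friendly confidentiality protection for establishment data, with applications to the QCEW. *Proceedings on Privacy Enhancing Technologies* 2026(3):646–687. arXiv:2509.01597.

[9] E. M. Wright. An inequality for convex functions. *American Mathematical Monthly* 61:620–622, 1954.

## Appendix A. Proofs from Section 4

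### A.1 The neighbor function theorem

**Proof of Lemma 4.2.** Let $v<w$ and $h\ge0$, and let $f$ be convex on $[v,w+h]$. With $\theta=h/(w+h-v)$, convexity gives
$$f(v+h)\le(1-\theta)f(v)+\theta f(w+h),\qquad f(w)\le\theta f(v)+(1-\theta)f(w+h).$$
Adding the two inequalities, we get
$$f(w)-f(v)\le f(w+h)-f(v+h). \tag{3}$$

We may assume $a<b$. Since $\psi$ is increasing, (1) is (3) with $f=-\psi$ and $(v,w,h)=(a,b,s)$. For $a,\lambda>0$, (2) is (3) with $f=g$ and $(v,w,h)=(\log(\lambda a),\,\log(\lambda b),\,-\log\lambda)$. Continuity of $\psi$ extends (2) to $a=0$ and $\lambda=0$. ∎

**Proof of Theorem 4.1.** Write $\mathcal I=\mathcal I_{\psi,t}$.

*Item 1.* Since $g$ is convex and $g(1)>g(0)$, we have $g(n)\ge g(0)+n\,(g(1)-g(0))\to\infty$. So $\psi$ is unbounded, as well as continuous and strictly increasing. It is therefore a bijection onto $[\psi(0),\infty)$ with an increasing inverse. Because $\psi(z)\ge\psi(0)$ for every $z\ge0$, Definition 2.2 now reads
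$$\mathcal I(c)=\{z\ge0:\ d(z,c)\le t\}\qquad\text{for all }c\ge0. \tag{4}$$

*Item 2.* This is (1).

*Item 3.* If $z\in\mathcal I(x)$, then (1) with $s=y-x$ gives $d(z+s,\,y)\le d(z,x)\le t$. So $\mathcal I(y)$ contains the interval $\mathcal I(x)+s$, whose length is $|\mathcal I(x)|$.

*Item 4.* If $z\in\mathcal I(y)$, then (2) with $\lambda=x/y$ gives $d(\lambda z,\,x)\le d(z,y)\le t$. So $\mathcal I(x)$ contains the interval $\lambda\,\mathcal I(y)$, whose length is $\frac xy|\mathcal I(y)|$. ∎

### A.2 The combination rules

We use two textbook facts about functions on an open interval [6]. A convex function has finite one-sided derivatives with $f'_-\le f'_+$. A differentiable function is convex exactly when its derivative is nondecreasing.

**Proof of Theorem 4.5.** Let $\psi$ be a neighbor function and let $x>0$. Concavity gives $\psi'_+(x)\le\psi'_-(x)$, while convexity of $g$ at $\log x$ gives $x\psi'_-(x)\le x\psi'_+(x)$. So $p=\psi'$ exists on $(0,\infty)$. Concavity also gives $p(x)\ge\psi(x+1)-\psi(x)>0$. Since $g'(v)=e^vp(e^v)$, we conclude that
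$$p>0,\qquad p(x)\text{ is nonincreasing},\qquad x\,p(x)\text{ is nondecreasing}. \tag{5}$$
Any $p$ satisfying (5) is continuous, because $x/y\le p(y)/p(x)\le1$ for $0<x<y$. As $\psi$ is continuous at $0$, it follows that $\int_0^xp=\psi(x)-\psi(0)<\infty$.

Conversely, suppose that $p$ satisfies (5) and is integrable near $0$. Then $x\mapsto\int_0^xp$ is a neighbor function: it is continuous, its derivative is $p$, and its composition with $\exp$ has derivative $e^vp(e^v)$. Condition (5) and integrability near $0$ are preserved by positive multiples, minima and maxima. Hence $\psi_{\min}$ and $\psi_{\max}$ are neighbor functions.

Finally, integrating $\min(p_A,p_B)\le p_K\le\max(p_A,p_B)$ over the interval between $z$ and $x$ gives
$$d_{\psi_{\min}}(z,x)\le d_{\psi_K}(z,x)/\gamma_K\le d_{\psi_{\max}}(z,x).$$
Both containments now follow from (4). ∎

## Appendix B. Proofs from Section 5

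**Proof of Theorem 5.3.** Two $\psi$-neighbors have the same public attributes, so they differ within a single group $G$. The rest of the output is independent of the noisy answer for $G$ and has the same distribution under both datasets. By Lemma 2.4, it suffices to show that the mean of the answer for $G$ changes by at most $\gamma$ for the $\psi$-mechanism, and by at most $\Delta_G$ for the pnc-mechanism. Let $a\le b$ be the two values of the changed record, so that $d(a,b)\le\gamma$.

For the $\psi$-mechanism, let $s\ge0$ be the total of the other records in $G$. As in [8], the mean changes by $d(a+s,b+s)$, which is at most $\gamma$ by (1).

For the pnc-mechanism, write $u=u_G$, $a'=\min(a,u)$ and $b'=\min(b,u)$. The mean changes by $b'-a'$. Since $\psi(\min(z,u))=\min(\psi(z),\psi(u))$, we have $d(a',b')\le d(a,b)\le\gamma$. Applying (1) with $s=u-b'\ge0$ gives
$$d\big(u-(b'-a'),\,u\big)\le\gamma .$$
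By (4), the point $u-(b'-a')$ lies in $\mathcal I_{\psi,\gamma}(u)$, whose left endpoint is $u-\Delta_G$. Hence $b'-a'\le\Delta_G$. ∎
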